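# Riemannian clipped recursive momentum with minimax optimal confidence for non-convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian stochastic recursive momentum reaches an expected squared gradient norm of $\epsilon^2$ with $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients. Under the same second-moment assumptions, we determine the budget needed to return a point with gradient norm at most $\epsilon$ with probability $1-\delta$. For small $\epsilon$ and every $\delta\le1/4$, it is
$$\Theta\Big(\frac{\Delta\tilde L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\ln^2\frac1\epsilon\,\ln\frac1\delta\Big)$$
with absolute constants. The upper bound is attained by a one-sample clipped method and a knockout tournament among its iterates. In particular, the optimal in-expectation budget $\mathcal O(\epsilon^{-3})$ already gives failure probability $\exp(-\Theta(\epsilon^{-1}/\ln^2(1/\epsilon)))$. The lower bound, including its squared logarithm, holds for randomized algorithms on Euclidean space.

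## 1 Introduction

We study the online problem
$$\min_{x\in\mathcal M}F(x):=\mathbb E_\omega[f(x,\omega)],\tag{1}$$
where $\mathcal M$ is a Riemannian manifold and $F$ is smooth but possibly non-convex. Principal component analysis, joint diagonalization and averaging of positive definite matrices all have this form. Only stochastic gradients are available, and the goal is a point whose gradient has norm at most $\epsilon$.

Riemannian stochastic gradient descent (Bonnabel 2013) reaches this goal in expectation with $\mathcal O(\epsilon^{-4})$ gradients. Under mean-squared smoothness, Han and Gao (2020) proved that Riemannian stochastic recursive momentum (RSRM) needs $\tilde{\mathcal O}(\epsilon^{-3})$, with a constant batch size and no restarts. RSPIDER (Zhou, Yuan, and Feng 2019) and R-PAGE (Demidovich, Malinovsky, and Richtárik 2024) attain $\mathcal O(\epsilon^{-3})$ with large batches. This rate is optimal (Arjevani et al. 2023), so the complexity in expectation is settled.

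A bound in expectation says little about one run, and two remedies are known. The first repeats the method about $\ln(1/\delta)$ times and validates the outputs (Ghadimi and Lan 2013). The second clips the estimator. On Euclidean space, Liu, Zhang, and Zhou (2023) analysed clipped recursive momentum for uniformly smooth samples, and Fradin et al. (2025) extended the analysis to moment conditions. Luo et al. (2026) treat sub-Gaussian noise. In these bounds, a power of $\ln(1/\delta)$ multiplies the leading term $\epsilon^{-3}$. Moreover, a bound on the average gradient along a trajectory does not identify an iterate to return. Yang (2026) studies that selection problem for clipped SGD.

**Table 1: Methods for online non-convex optimization under bounded variance and mean-squared smoothness.**

| Method | Guarantee | Complexity | Space |
|---|---|---|---|
| RSRM | Expectation | $\tilde{\mathcal O}(\epsilon^{-3})$ | Manifold |
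| RSPIDER, R-PAGE | Expectation | $\mathcal O(\epsilon^{-3})$ | Manifold |
| Repetition | Output, prob. $1-\delta$ | $\mathcal O(\epsilon^{-3}\ln\frac1\delta)$ plus validation | Manifold |
| Fradin et al. (2025) | Average, prob. $1-\delta$ | $\epsilon^{-3}\,\mathrm{polylog}\frac1{\epsilon\delta}$ | Euclidean |
| Theorem 1(a) | Average, prob. $1-\delta$ | $\mathcal O(\epsilon^{-3}+\epsilon^{-2}\ln\frac1\delta)$ | Manifold |
| **Theorem 1(b)** | Output, prob. $1-\delta$ | $\mathcal O(\epsilon^{-3}+\epsilon^{-2}\ln^2\frac1\epsilon\ln\frac1\delta)$ | Manifold |
| **Theorem 2** | Output, prob. $1-\delta$ | $\Omega(\epsilon^{-3}+\epsilon^{-2}\ln^2\frac1\epsilon\ln\frac1\delta)$ | Euclidean |

To our knowledge, the optimal joint dependence on $\epsilon$ and $\delta$ has remained unknown even on Euclidean space. Our **contributions** are as follows.

- We give a method for general manifolds whose confidence cost is additive and of lower order in $\epsilon$. It assumes no light tails, bounded gradients or smoothness of individual samples.
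- We prove a matching lower bound. It shows that returning a good point costs a factor $\ln^2(1/\epsilon)$ more, in the confidence term, than generating a good trajectory.
- We recover the guarantee of RSRM without its logarithm. At the same order of cost, the failure probability is $\exp(-\Theta(\epsilon^{-1}/\ln^2(1/\epsilon)))$. Repetition needs $\epsilon^{-4}/\ln^2(1/\epsilon)$ gradients for this confidence.

Section 2 states the assumptions and the oracle model. Section 3 presents the method, and Section 4 gives the upper and lower bounds. Proofs are in the Supplementary Material.

## 2 Preliminaries

The manifold $\mathcal M$ is finite-dimensional and carries a retraction $R_x:T_x\mathcal M\to\mathcal M$. For $y=R_x(\xi)$, the vector transport $\mathcal T_x^y:T_x\mathcal M\to T_y\mathcal M$ is a linear isometry with inverse $\mathcal T_y^x$. It is the identity when $\xi=0$.

**Notations.** We write $g(x,\omega)=\operatorname{grad}f(x,\omega)$, $G(x)=\operatorname{grad}F(x)$ and $F^*=\inf F$. The map $\operatorname{clip}_\lambda$ is the projection onto the centred ball of radius $\lambda$. We set $v/\|v\|=0$ when $v=0$. The letters $c,C$ denote positive absolute constants.

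**Assumption 1.** $F$ is continuously differentiable and $F(x_1)-F^*\le\Delta$.

**Assumption 2.** For all $x$, $\mathbb E\,g(x,\omega)=G(x)$ and $\mathbb E\|g(x,\omega)-G(x)\|^2\le\sigma^2$.

**Assumption 3.** For all $x$ and $\xi$, $F(R_x(\xi))\le F(x)+\langle G(x),\xi\rangle+\frac L2\|\xi\|^2$.

**Assumption 4.** For all $x$ and $y=R_x(\xi)$, $\mathbb E\|g(x,\omega)-\mathcal T_y^xg(y,\omega)\|^2\le\tilde L^2\|\xi\|^2$.

These are the conditions of Han and Gao (2020), with their neighbourhood $\mathcal X$ taken to be $\mathcal M$. For the upper bound, it suffices that they hold on a set containing the iterates $x_t$ and the points $R_{x_t}(-G(x_t)/L)$. Taking $\xi=-G(x)/L$ in Assumption 3 gives
$$\|G(x)\|^2\le2L(F(x)-F^*).\tag{2}$$

**Definition 1 ($(\epsilon,\delta)$-solution and SFO).** An algorithm proceeds in rounds. In each round it chooses finitely many points, using past answers and its own randomness. One fresh $\omega$ is then drawn, and $g(x,\omega)$ is returned at each chosen point. Each point costs one stochastic first-order oracle (SFO) call. The algorithm finds an $(\epsilon,\delta)$-solution with budget $N$ if it always makes at most $N$ calls and its output satisfies $\mathbb P(\|G(\hat x)\|>\epsilon)\le\delta$.

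This is the multi-point protocol of Arjevani et al. (2023), with gradient answers. It covers every method in Table 1.

## 3 Algorithms

### 3.1 Recursive momentum, clipping and selection

RSRM uses the estimator of Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019). It can be written as
$$d_t=(1-\rho_t)\mathcal T_{x_{t-1}}^{x_t}d_{t-1}+\big[g(x_t,\omega_t)-(1-\rho_t)\mathcal T_{x_{t-1}}^{x_t}g(x_{t-1},\omega_t)\big].\tag{3}$$
All fresh randomness lies in the bracket. Earlier analyses clip the random terms and normalize the step (Cutkosky and Mehta 2021; Liu, Zhang, and Zhou 2023; Fradin et al. 2025). They then bound the estimation error at every iteration, which is why $\ln(1/\delta)$ multiplies the leading term. We allow the estimator to be inaccurate over some stretches and control only its accumulated error.

Selecting an iterate resembles a bandit problem in which most arms are good. For infinitely many arms and $N$ pulls, Grossman and Moshkovitz (2020) obtained failure probability $\exp(-\Omega(N/\ln^2N))$, and Gong and Sellke (2023) proved this order optimal. Their lower bound does not directly apply to (1). An optimizer can move to new points and exploit smoothness, and a coercive objective always has a stationary point.

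### 3.2 Proposed method

Algorithm 1 clips the bracket in (3) and takes normalized steps. Time is divided into blocks
$$I_k=\{kn+1,\dots,(k+1)n\},\qquad k=0,\dots,m.$$
In the first block the step length increases linearly, which removes the need for an initial batch. The weights $1/\min\{t,n\}$ also appear in arXiv:2612.48054.

**Algorithm 1: Clipped RSRM**

1. **Input:** $x_1$, integers $m,n$, step length $\gamma$, clipping level $\lambda$.
2. Set $T=(m+1)n$, $x_0=x_1$, $d_0=0$, $\rho_t=1/\min\{t,n\}$ and $\gamma_t=\gamma\min\{t,n\}/n$.
3. **For** $t=1,\dots,T$, draw one sample $\omega_t$ and compute
$$d_t=(1-\rho_t)\mathcal T_{x_{t-1}}^{x_t}d_{t-1}+\operatorname{clip}_{\rho_t\lambda}\big(g(x_t,\omega_t)-(1-\rho_t)\mathcal T_{x_{t-1}}^{x_t}g(x_{t-1},\omega_t)\big),$$
$$x_{t+1}=R_{x_t}(-\gamma_td_t/\|d_t\|).$$
4. **Output:** $y_1,\dots,y_m$, where $y_k$ is an iterate $x_t$ with the smallest $\|d_t\|$ among $t\in I_k$.

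Algorithm 2 is a knockout tournament. It follows the elimination schemes of Feige et al. (1994), Even-Dar, Mannor, and Mansour (2006), and Karnin, Koren, and Somekh (2013).

**Algorithm 2: Selection**

1. **Input:** $m=2^J$ points, clipping level $\kappa$, sample sizes $n_0,\dots,n_{J-1}$.
2. **For** $j=0,\dots,J-1$:
   - Give each remaining point $y$ the score $\big\|n_j^{-1}\sum_{i=1}^{n_j}\operatorname{clip}_\kappa g(y,\omega_i)\big\|$, using fresh samples.
   - Pair consecutive points and keep the one with the lower score from each pair.
3. **Output:** the last remaining point $\hat x$.

Algorithm 1 uses one sample per iteration and never restarts. Algorithm 2 samples repeatedly at fixed points, but it does not feed back into the trajectory. Its matches can be played as the candidates arrive, so only $\mathcal O(\ln m)$ points need to be stored.

## 4 Convergence results

We begin with the accumulated error of the estimator.

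**Lemma 1 (Estimation error bound).** *Suppose Assumptions 1 to 4 hold and $\tilde L\gamma n\le\sigma$. In Algorithm 1, we can write $d_t-G(x_t)=u_t+\bar e_t$ with the following properties.*

*(i) If $\max_{i\le t}\|G(x_i)\|\le\lambda/2-\sigma$, then $\|\bar e_t\|\le2\sigma^2/\lambda$.*

*(ii) For every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*
$$\frac1{m+1}\sum_{k=0}^m\max_{t\in I_k}\frac{\gamma_t}\gamma\|u_t\|\le\frac{24\sigma}{\sqrt n}+\frac{96\sigma^2}\lambda+\frac{12\lambda\Lambda}T.\tag{4}$$

The confidence parameter in (4) is divided by the full horizon $T$, whereas a bound for each iteration would divide it by $n$. The maximum within each block lets us choose $y_k$ using the noisy estimates themselves.

Given $\epsilon$ and $\delta$, put $\alpha=\epsilon/50$ and $\Lambda=\ln(2/\delta)$. Let $m=2^J$ be the least power of two with $m\ge2+\Delta\tilde L/(\sigma\alpha)$, and set
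$$\lambda=\frac{288\sigma^2}\alpha+6\sqrt{L\Delta},\qquad n=\Big\lceil\Big(\frac{72\sigma}\alpha\Big)^2+\frac1m\Big(\frac{L\Delta}{\alpha^2}+\frac{36\lambda\Lambda}\alpha\Big)\Big\rceil,\qquad\gamma=\frac\Delta{\alpha T},\tag{5}$$
$$\kappa=\frac{\sigma^2}\alpha,\qquad n_j=\Big\lceil\frac{\sigma^2}{\alpha^2}\Big(\Big(\frac{16}9\Big)^j+\frac{2J\Lambda}{m2^{-j}}\Big)\Big\rceil.\tag{6}$$

**Theorem 1 (Convergence and complexity).** *Suppose Assumptions 1 to 4 hold, $0<\epsilon\le\sigma$ and $0<\delta<1$. Use the parameters (5) and (6), and let $K=2+\Delta\tilde L/(\sigma\epsilon)$.*

*(a) With probability at least $1-\delta/2$, Algorithm 1 satisfies*
$$\frac1{T-n}\sum_{t=n+1}^T\|G(x_t)\|\le8\alpha\qquad\text{and}\qquad\frac1m\sum_{k=1}^m\|G(y_k)\|\le8\alpha.$$
*Its SFO cost is*
$$\mathcal O\Big(\frac{\Delta\tilde L\sigma}{\epsilon^3}+\frac{L\Delta}{\epsilon^2}+\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sqrt{L\Delta}}\epsilon\Big)\ln\frac2\delta\Big).$$

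*(b) With probability at least $1-\delta$, Algorithm 2 applied to $y_1,\dots,y_m$ returns $\hat x$ with $\|G(\hat x)\|\le0.9\epsilon$. The total SFO cost is*
$$\mathcal O\Big(\frac{\Delta\tilde L\sigma}{\epsilon^3}+\frac{L\Delta}{\epsilon^2}+\Big(\frac{\sigma^2}{\epsilon^2}\ln^2K+\frac{\sqrt{L\Delta}}\epsilon\Big)\ln\frac2\delta\Big).$$

*Both costs are deterministic, and the hidden constants are absolute.*

The next theorem shows that the factor $\ln^2K$ cannot be avoided. On Euclidean space, Assumption 4 implies Assumption 3 with $L=\tilde L$, so we state it for $L\ge\tilde L$.

**Theorem 2 (Lower bound).** *Fix $\Delta,\sigma,\tilde L>0$ and $L\ge\tilde L$. There is $\epsilon_0>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $0<\delta\le1/4$. Suppose a randomized algorithm finds an $(\epsilon,\delta)$-solution with budget $N$ for every Euclidean problem, of any dimension, that satisfies Assumptions 1 to 4. Then*
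$$N\ge c\Big(\frac{\Delta\tilde L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\ln^2\frac1\epsilon\,\ln\frac1\delta\Big).\tag{7}$$

The first term is due to Arjevani et al. (2023). For the second, we build a long circular valley whose local slopes act as bandit arms. The peak at its centre is made hard to exploit by a function of Carmon et al. (2020). We then adapt the adversary of Gong and Sellke (2023): the apparent slope at a location grows with the logarithm of the number of samples taken there.

**Corollary 1.** *Fix $\Delta,\sigma,\tilde L>0$ and $L\ge\tilde L$, and let $\epsilon$ be sufficiently small.*

*(i) For every $\delta\le1/4$, the minimax budget for an $(\epsilon,\delta)$-solution equals the right side of (7) up to absolute constants.*

*(ii) For every $N\ge C\Delta\tilde L\sigma/\epsilon^3$, the minimax failure probability with budget $N$ is*
$$\exp\Big(-\Theta\Big(\frac{N\epsilon^2}{\sigma^2\ln^2(1/\epsilon)}\Big)\Big).$$

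*(iii) For any $\delta$ with $5\ln(1/\epsilon)\le\ln(1/\delta)\le K/\ln^2K$, our method costs $\mathcal O(\Delta\tilde L\sigma/\epsilon^3)$. Its output is an $(\epsilon,\delta)$-solution and also satisfies $\mathbb E\|G(\hat x)\|^2\le\epsilon^2$.*

## 5 Conclusion

We strengthened the guarantee of RSRM to one that is minimax optimal in both accuracy and confidence, under the same moment assumptions. Unlike the RSRM schedule, our parameters use $\Delta$, $\sigma$ and the targets $\epsilon,\delta$. The lower bound concerns worst-case budgets and unrestricted dimension, and it does not cover methods whose cost is bounded only in expectation. We have not optimized the constants or run experiments.

## References

- *Adaptive variance reduction under heavy-tailed gradient noise.* arXiv:2612.48054.
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.* arXiv:1912.02365.
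- Bonnabel, S. 2013. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control.*
- Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.* arXiv:1710.11606.
- Cutkosky, A., and Mehta, H. 2021. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS.*
- Cutkosky, A., and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS.*
- Demidovich, Y.; Malinovsky, G.; and Richtárik, P. 2024. Streamlining in the Riemannian realm. arXiv:2403.06677.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR.*
- Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM J. Comput.*
- Fradin, A.; Sadiev, A.; Condat, L.; and Richtárik, P. 2025. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
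- Ghadimi, S., and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Gong, X.-Y., and Sellke, M. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
- Gorbunov, E.; Danilova, M.; and Gasnikov, A. 2020. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS.*
- Grossman, O., and Moshkovitz, D. 2020. Amplification and derandomization without slowdown. *SIAM J. Comput.*
- Han, A., and Gao, J. 2020. Riemannian stochastic recursive momentum method for non-convex optimization. arXiv:2008.04555.
- Karnin, Z.; Koren, T.; and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML.*
- Liu, Z.; Zhang, J.; and Zhou, Z. 2023. Breaking the lower bound with (little) structure. *COLT.*
- Luo, Z.; Upadhyay, A.; Sahin, M. B.; Moon, S. B.; Makur, A.; and Hashemi, A. 2026. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
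- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Tran-Dinh, Q.; Pham, N.; Phan, D.; and Nguyen, L. 2019. Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization. arXiv:1905.05920.
- Yang, J. 2026. Boosting your confidence with gradient clipping under heavy-tailed noise. arXiv:2612.51181.
- Zhou, P.; Yuan, X.-T.; and Feng, J. 2019. Faster first-order methods for stochastic non-convex optimization on Riemannian manifolds. *AISTATS.*

---

# Supplementary Material

## A Auxiliary lemmas

The first lemma collects standard facts about clipping. The second uses the hyperbolic cosine argument of Pinelis (1994).

**Lemma 2.** *Let $w$ have mean $\mu$ and satisfy $\mathbb E\|w-\mu\|^2\le v^2$. Put $\bar w=\mathbb E\operatorname{clip}_\lambda w$. Then*
$$\|\operatorname{clip}_\lambda w-\bar w\|\le2\lambda,\qquad\mathbb E\|\operatorname{clip}_\lambda w-\bar w\|^2\le v^2,\qquad\|\bar w-\operatorname{clip}_\lambda\mu\|\le v.$$
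*If $\|\mu\|\le\lambda/2$, then also $\|\bar w-\mu\|\le v^2/(2\lambda)$.*

*Proof.* The first bound is immediate. Projection is 1-Lipschitz, so $\mathbb E\|\operatorname{clip}_\lambda w-\operatorname{clip}_\lambda\mu\|^2\le v^2$, which gives the next two. If $\|\mu\|\le\lambda/2$, then
$$\|\operatorname{clip}_\lambda w-w\|\le(\|w-\mu\|-\lambda/2)_+\le\|w-\mu\|^2/(2\lambda).$$
Taking expectations gives the last bound. ∎

**Lemma 3.** *Let $z_1,\dots,z_n$ be martingale differences in a Euclidean space, with $\|z_i\|\le b$ and conditional second moments at most $v^2$. Put $S_t=\sum_{i\le t}z_i$ and $Z=\max_{t\le n}\|S_t\|$. For $0<\beta\le1/b$,*
$$\ln\mathbb Ee^{\beta Z}\le2\beta v\sqrt n+8\beta^2v^2n.$$

*Proof.* Let $a=\beta^2v^2n$ and $h(x)=\cosh\|x\|$. The Hessian of $h$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, so its norm is at most $h(x)$. For $\|y\|\le1$ and $t\in[0,1]$, we have $h(x+ty)\le e^th(x)$. Since $\int_0^1(1-t)e^tdt<1$, Taylor's formula gives
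$$h(x+y)\le h(x)+\langle\nabla h(x),y\rangle+h(x)\|y\|^2.$$
Iterating conditional expectations yields $\mathbb E\cosh(\beta\|S_n\|)\le e^a$.

Both $\|S_t\|$ and $\sinh(\beta\|S_t\|/2)$ are nonnegative submartingales. Doob's $L^2$ inequality and the identity $\cosh x-1=2\sinh^2(x/2)$ give
$$\mathbb E[\beta Z]\le2\sqrt a,\qquad\mathbb E[\cosh(\beta Z)-1]\le4(e^a-1).$$
Finally, $e^x\le1+x+2(\cosh x-1)$. Hence
$$\mathbb Ee^{\beta Z}\le1+2\sqrt a+8(e^a-1)\le2\sqrt a+e^{8a}\le e^{2\sqrt a+8a}.\qquad∎$$

## B Proof of Lemma 1

Identify $T_{x_t}\mathcal M$ with $T_{x_1}\mathcal M$ by composing the transports along the trajectory. This isometry is determined by $\omega_1,\dots,\omega_{t-1}$ and commutes with clipping, so we omit it. Let $\mathbb E_t$ denote conditioning on these samples, and put $G_t=G(x_t)$.

The update is $d_t=(1-\rho_t)d_{t-1}+\rho_t\operatorname{clip}_\lambda w_t$, where
$$w_t=g(x_{t-1},\omega_t)+\rho_t^{-1}\big(g(x_t,\omega_t)-g(x_{t-1},\omega_t)\big).$$
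Every step has length at most $\gamma$, and $\tilde L\gamma/\rho_t\le\sigma$. Assumptions 2 and 4 therefore give
$$\rho_t\mathbb E_tw_t=G_t-(1-\rho_t)G_{t-1},\qquad\|\mathbb E_tw_t\|\le\|G_{t-1}\|+\sigma,\qquad\mathbb E_t\|w_t-\mathbb E_tw_t\|^2\le4\sigma^2.$$

Define $z_t=\operatorname{clip}_\lambda w_t-\mathbb E_t\operatorname{clip}_\lambda w_t$ and $e_t=\mathbb E_t\operatorname{clip}_\lambda w_t-\mathbb E_tw_t$. Then
$$d_t-G_t=(1-\rho_t)(d_{t-1}-G_{t-1})+\rho_t(z_t+e_t).$$
Starting from zero, define
$$u_t=(1-\rho_t)u_{t-1}+\rho_tz_t,\qquad\bar e_t=(1-\rho_t)\bar e_{t-1}+\rho_te_t.$$
Since $\rho_1=1$, we have $d_t-G_t=u_t+\bar e_t$, and $\bar e_t$ is a convex combination of $e_1,\dots,e_t$. The last part of Lemma 2, with $v=2\sigma$, proves (i).

For (ii), let
$$U_k=\frac1n\max_{t\in I_k}\Big\|\sum_{i=kn+1}^tz_i\Big\|.$$
In block $0$ we have $u_t=t^{-1}\sum_{i\le t}z_i$. Thus $(\gamma_t/\gamma)\|u_t\|\le U_0$ there, and in particular $\|u_n\|\le U_0$.

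For $k\ge1$ and $t\in I_k$,
$$u_t=(1-\tfrac1n)^{t-kn}u_{kn}+\frac1n\sum_{i=kn+1}^t(1-\tfrac1n)^{t-i}z_i.$$
The weights in the sum increase to $1$. Summation by parts bounds the second term by $2U_k$, so
$$\max_{t\in I_k}\|u_t\|\le\|u_{kn}\|+2U_k,\qquad\|u_{(k+1)n}\|\le\tfrac12\|u_{kn}\|+2U_k.$$
The second inequality gives $\sum_{k=1}^m\|u_{kn}\|\le2U_0+4\sum_{k=1}^mU_k$. Therefore
$$\sum_{k=0}^m\max_{t\in I_k}\frac{\gamma_t}\gamma\|u_t\|\le6\sum_{k=0}^mU_k.\tag{8}$$

By Lemma 2, we always have $\|z_t\|\le2\lambda$ and $\mathbb E_t\|z_t\|^2\le4\sigma^2$. Apply Lemma 3 to each block, conditionally on the earlier blocks, with $\beta=1/(2\lambda)$. Multiplying the bounds and using Markov's inequality gives, with probability at least $1-e^{-\Lambda}$,
$$n\sum_{k=0}^mU_k\le(m+1)\Big(4\sigma\sqrt n+\frac{16\sigma^2n}\lambda\Big)+2\lambda\Lambda.$$
Together with (8), this proves (4). ∎

## C Proof of Theorem 1

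**Part (a).** The parameters (5) satisfy
$$\tilde L\gamma n\le\sigma,\qquad L\gamma\le\alpha,\qquad2\sigma^2/\lambda\le\alpha,\qquad\lambda/2-\sigma\ge3\sqrt{L\Delta}.$$
They also make each term on the right of (4) at most $\alpha/3$. We work on the event (4), which has probability at least $1-\delta/2$. On this event,
$$\sum_{t=1}^T\gamma_t\|u_t\|\le\gamma T\alpha=\Delta.$$
Assumption 3 gives
$$F(x_{t+1})\le F(x_t)-\gamma_t\|d_t\|+\gamma_t\|d_t-G_t\|+\tfrac12L\gamma_t^2.\tag{9}$$

We control the clipping bias by induction, in the manner of Gorbunov, Danilova, and Gasnikov (2020). Suppose that $F(x_i)-F^*\le4\Delta$ for all $i\le t$, which is true for $t=1$. By (2), $\|G_i\|\le3\sqrt{L\Delta}$ for these $i$. Lemma 1(i) then gives $\|d_i-G_i\|\le\|u_i\|+\alpha$. Summing (9),
$$F(x_{t+1})-F^*+\sum_{i\le t}\gamma_i\|d_i\|\le\Delta+\Delta+T\gamma\alpha+\tfrac12TL\gamma^2\le\tfrac72\Delta.$$
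This closes the induction.

Take $t=T$ and use $(m+1)/m\le3/2$. We obtain
$$\frac1{mn}\sum_{t=n+1}^T\|d_t\|\le\frac{21}4\alpha,\qquad\frac1m\sum_{k=1}^m\max_{t\in I_k}\|d_t-G_t\|\le\frac52\alpha.$$
Both $\|G(y_k)\|$ and the average of $\|G_t\|$ over $I_k$ are at most
$$\frac1n\sum_{t\in I_k}\|d_t\|+\max_{t\in I_k}\|d_t-G_t\|.$$
Averaging over $k$ proves both inequalities. The cost is at most $2T$, which has the stated order.

**Part (b).** Condition on a run of Algorithm 1 that satisfies (a). Define
$$\nu(y)=\|\mathbb E\operatorname{clip}_\kappa g(y,\omega)\|.$$
Since $\sigma\ge50\alpha$, we have $\kappa\ge50\sigma$. Lemma 2 gives two cases:
$$\begin{aligned}\|G(y)\|\le\kappa/2&\ \Longrightarrow\ \big|\nu(y)-\|G(y)\|\big|\le\alpha/2,\\ \|G(y)\|>\kappa/2&\ \Longrightarrow\ 24\sigma\le\nu(y)\le\kappa\le2\|G(y)\|.\end{aligned}\tag{10}$$

Round $j$ starts with $m_j=m2^{-j}$ points. Let $a_j$ be their average value of $\nu$, and let $E_j$ be their average value of $|\text{score}-\nu|$. By (a) and (10), $a_0\le17\alpha$.

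In any match, the winner's value of $\nu$ exceeds the smaller of the two values by at most the sum of the two score errors. Averaging over the $m_j/2$ matches gives $a_{j+1}\le a_j+2E_j$. Consequently,
$$\nu(\hat x)\le17\alpha+2\sum_{j<J}E_j.\tag{11}$$

Each score error in round $j$ is at most $1/n_j$ times the norm of a sum of $n_j$ centred clipped vectors. Given the earlier samples, these vectors are independent, have norm at most $2\kappa$, and have second moment at most $\sigma^2$. By (6),
$$\frac\sigma{\sqrt{n_j}}\le\alpha\Big(\frac34\Big)^j,\qquad m_jn_j\ge\frac{2J\Lambda\sigma^2}{\alpha^2}.$$
In particular, $\beta_j:=\Lambda/(\alpha m_jn_j)\le1/(2\kappa)$. Apply Lemma 3 successively to all scores, using $\beta_j$ in round $j$:
$$\ln\mathbb E\exp\Big(\frac\Lambda\alpha\sum_{j<J}E_j\Big)\le\frac\Lambda\alpha\sum_{j<J}\Big(\frac{2\sigma}{\sqrt{n_j}}+\frac{8\Lambda\sigma^2}{\alpha m_jn_j}\Big)\le12\Lambda.$$
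Thus $\sum_jE_j\le13\alpha$ with probability at least $1-\delta/2$.

On this event, (11) gives $\nu(\hat x)\le43\alpha<24\sigma$. This excludes the second case of (10), so $\|G(\hat x)\|\le44\alpha\le0.9\epsilon$.

The tournament costs
$$\sum_{j<J}m_jn_j\le2m+\frac{\sigma^2}{\alpha^2}(9m+2J^2\Lambda).$$
Since $m=\mathcal O(K)$ and $J=\mathcal O(\ln K)$, the total cost is as claimed. ∎

## D Proof of Theorem 2

We use two published results.

**Fact 1** (Arjevani et al. 2023, proof of Theorem 3, and Section 5 for oracles of the form $\nabla f(x,\omega)$). *Fix $\Delta,\sigma,\tilde L$, a sufficiently small $\epsilon$, and any bound on the number of points per round. There is a distribution of Euclidean problems satisfying Assumptions 1 to 4, with $L=\tilde L$, that has the following property. For any randomized algorithm, with probability at least $1/2$, all points chosen in the first $c\Delta\tilde L\sigma/\epsilon^3$ rounds have gradient norm greater than $\epsilon$.*

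**Fact 2** (Carmon et al. 2020, Section 5). *For each integer $T_0\ge1$ there are a dimension $D$ and a random smooth function $H:\mathbb R^D\to\mathbb R$ with*
$$|H|\le CT_0,\qquad\|\nabla H\|\le C\sqrt{T_0},\qquad\|\nabla^2H\|\le C,$$
*that has the following property. For any randomized algorithm querying values and gradients of $H$, with probability at least $3/4$, each of its first $T_0$ points $y$ satisfies $\|\nabla H(y)+y/5\|>1/2$.*

Here $H(y)+\|y\|^2/10$ is their randomly rotated hard function. Fact 1 gives the first term of (7), so it remains to prove the second. We first work with target accuracy $1/2$ and rescale in Step 5.

### Step 1: The instances

Fix a budget $N\ge1$, an integer $B\ge2$ and a noise level $s\ge1$. Let $M=\lceil C_1(N+B^2)\rceil$, where $C_1$ is a sufficiently large absolute constant. Take $H$ from Fact 2 with $T_0=N+1$. Define
$$\mu_0=0,\qquad\mu_k=15\,\frac{\max\{0,\ln(kB/N)\}}{\ln B}\quad(1\le k\le N).$$
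Thus $\mu_k=0$ for $k\le N/B$, and $\mu_N=15$.

Let $\mathcal V$ be the set of vectors $\theta\in\{\mu_0,\dots,\mu_N\}^{\mathbb Z/M\mathbb Z}$ with at most $4B$ nonzero entries. Then
$$|\mathcal V|\le(MN+1)^{4B},\qquad\sum_j\theta_j\le60B\quad(\theta\in\mathcal V).$$

Write $x=(z,y)\in\mathbb R^2\times\mathbb R^D$, with $r=\|z\|$ and $\tau=M\arg(z)/(2\pi)$ modulo $M$. Set $\tau=0$ at $z=0$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi_j$ be the $M$-periodization of $\Gamma(\tau-j+1)-\Gamma(\tau-j)$. These functions are nonnegative, sum to $1$, and each has integral $1$ over a period. At a given $\tau$, only the two *adjacent indices* $\lfloor\tau\rfloor$ and $\lfloor\tau\rfloor+1$ can have a nonzero value or derivative.

The deterministic part of the objective is
$$f_0(x)=V(r)+\chi(r)H(y)+\tfrac1{10}\|y\|^2,$$
where
$$V(r)=3\int_{3M}^r\big[\Gamma(t-3M)-\Gamma(t)\Gamma(3M-t)\big]dt,\qquad\chi(r)=\Gamma\Big(\frac{M-r}{M-1}\Big).$$
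We have $V\ge0$, and $V\ge3M$ for $r\le M$. Also, $|V'|=3$ on $[1,3M-1]\cup[3M+1,\infty)$. The cutoff $\chi$ equals $1$ for $r\le1$ and $0$ for $r\ge M$.

For $\theta\in\mathcal V$, a sample is $\omega=(Y,p,q)$. The coordinates $Y_j$ have law $\mathcal N(\theta_j,s^2)$, the indices $p,q$ are uniform on $\{0,\dots,M-1\}$, and all of these are independent. Define
$$W(\tau,\omega)=\sum_jY_j\int_0^\tau(\phi_j-\phi_p),\qquad\psi_q(r)=\Gamma(r-M-q),$$
$$f(x,\omega)=f_0(x)+\psi_q(r)W(\tau,\omega).$$
Subtracting $\phi_p$ makes $W$ periodic. The coefficient of each $Y_j$ in $W$ lies in $[-1,1]$. Since $\psi_q=0$ for $r\le M$, the function $f(\cdot,\omega)$ is smooth. The starting point is $x_1=((3M,0),0)$.

### Step 2: Properties of the instances

Taking expectations gives $F=f_0+\bar\psi(r)\bar W(\tau)$, where $\bar\psi=\mathbb E\psi_q$ and $\bar W=\mathbb EW$. We have $|\bar\psi'|\le C/M$, and $\bar\psi=1$ for $r\ge2M$. Moreover,
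$$|\bar W|\le60B,\qquad\bar W'=\sum_j\theta_j\phi_j-\frac1M\sum_j\theta_j.$$

*Initial gap.* For large $C_1$, we have $V+\chi H\ge0$. Since $F(x_1)=0$, it follows that $F(x_1)-F^*\le60B$.

*Moments.* The Hessian of $f_0$ is bounded by an absolute constant. Indeed, $V''$ and $V'/r$ are bounded. The first two derivatives of $z\mapsto\chi(\|z\|)$ are $\mathcal O(1/M)$, while $H$ and $\nabla H$ are $\mathcal O(M)$.

On $r\ge M$, the first two derivatives of $r$ and $\tau$ with respect to $z$ are bounded. Hence the gradient and Hessian of $\psi_qW$ have norms at most
$$C\big(|W'|+|W''|+|W|\,\mathbf 1\{M+q<r<M+q+1\}\big).$$
For fixed coefficients $|c_j|\le1$,
$$\mathbb E\Big(\sum_jc_jY_j\Big)^2\le Ms^2+(60B)^2\le2Ms^2.$$
Thus $\mathbb EW^2\le2Ms^2$. The indicator is independent of $W$ and is nonzero with probability at most $1/M$.

Each of $W'$ and $W''$ consists of bounded multiples of the two adjacent $Y_j$, plus a bounded multiple of $\sum_jY_j$. The last term is present only when $p$ is adjacent, which has probability $2/M$ independently of $Y$.

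All these contributions have second moment $\mathcal O(s^2)$. Integrating the Hessian along segments and using Jensen's inequality, we obtain an absolute constant $C_0$ with
$$\mathbb E\|\nabla f(x,\omega)-\nabla F(x)\|^2\le C_0^2s^2,\qquad\mathbb E\|\nabla f(x,\omega)-\nabla f(x',\omega)\|^2\le C_0^2s^2\|x-x'\|^2.\tag{12}$$

*Large gradients.* We claim that
$$\|\nabla H(y)+y/5\|>\tfrac12\ \text{ and }\ \theta_j=15\text{ at both adjacent indices}\quad\Longrightarrow\quad\|\nabla F(x)\|>\tfrac12.\tag{13}$$
There are three cases.

- If $r\le1$, then $\nabla_yF=\nabla H(y)+y/5$.
- If $r\ge1$ and $|r-3M|\ge1$, then $|\partial_rF|\ge3-|\chi'H|-|\bar\psi'\bar W|\ge1$ for large $C_1$.
- If $|r-3M|\le1$, then $\bar W'\ge15-60B/M\ge14$. The derivative along the circle is $\bar W'M/(2\pi r)\ge14/(8\pi)>1/2$.

### Step 3: A reduced oracle

Consider the following way of answering a round. Draw $p$ and $q$. Then *pull* once each index that is adjacent to some queried point, where pulling $j$ reveals a value $Y_j$. At each queried point, return
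$$\nabla f_0(x)+\psi_q(r)\sum_jY_j\phi_j(\tau)\nabla\tau.$$
Call a query *exceptional* if $p$ is adjacent to it or $M+q<r<M+q+1$. At every other query, the answer equals $\nabla f(x,\omega)$.

The pair $(p,q)$ is drawn after the points are chosen. So the probability of any exceptional query during the run is at most $3N/M\le1/4$, whatever the law of the pulls.

After the algorithm outputs $\hat x=(\hat z,\hat y)$, pull the two indices adjacent to $\hat x$ until each has been pulled $N$ times in total. These extra pulls serve only the analysis. If $N_j$ is the final count for index $j$, then
$$N_j\le N,\qquad\sum_jN_j\le4N.$$
Fewer than $4B$ counts exceed $N/B$. Therefore the random vector $\theta^*:=(\mu_{N_j})_j$ belongs to $\mathcal V$. It equals $15$ at both indices adjacent to $\hat x$.

We compare two kinds of laws for the full record of this experiment, including $H$ and the algorithm's randomness.

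- Under $\mathbb P_\theta$, every pull of $j$ has law $\mathcal N(\theta_j,s^2)$.
- Under $\mathbb Q$, the $k$th pull of any index has law $\mathcal N(\mu_k,s^2)$.

Let $\mathcal E$ be the event that no query is exceptional and $\|\nabla H(\hat y)+\hat y/5\|>1/2$. The run under $\mathbb Q$ can be simulated with at most $N$ queries to $H$, and $\hat y$ can be treated as one more query. Fact 2 gives $\mathbb Q(\mathcal E)\ge1/2$. Hence there is a fixed $\theta\in\mathcal V$ for which
$$\mathcal E_\theta:=\mathcal E\cap\{\theta^*=\theta\}\qquad\text{satisfies}\qquad\mathbb Q(\mathcal E_\theta)\ge\frac1{2|\mathcal V|}.$$

The run under $\mathbb P_\theta$ can be coupled with the true run on the instance $(\theta,H)$ so that they agree until the first exceptional query. On $\mathcal E_\theta$ there is no such query, and (13) gives $\|\nabla F(\hat x)\|>1/2$. If the algorithm fails with probability at most $\delta$ on every instance, averaging over $H$ gives
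$$\delta\ge\mathbb P_\theta(\mathcal E_\theta).\tag{14}$$

### Step 4: Change of measure

List the pulls in order. If pull $i$ is the $k$th pull of index $j$ and has value $Y$, put
$$b_i=\frac{\mu_k-\theta_j}s,\qquad\xi_i=\frac{Y-\mu_k}s.$$
Under $\mathbb Q$, the $b_i$ are predictable and the $\xi_i$ are conditionally standard normal. There are at most $4N$ pulls. The likelihood ratio is
$$\mathcal L=\frac{d\mathbb Q}{d\mathbb P_\theta}=\exp\Big(\sum_i\big(b_i\xi_i-\tfrac12b_i^2\big)\Big)\exp\Big(\sum_ib_i^2\Big),$$
and its first factor has $\mathbb Q$-expectation $1$.

On $\mathcal E_\theta$ we have $\theta_j=\mu_{N_j}$. For $1\le k\le l\le N$,
$$0\le\mu_l-\mu_k\le\frac{15\ln(l/k)}{\ln B},\qquad\sum_{k=1}^l\ln^2\frac lk\le l\int_0^1\ln^2t\,dt=2l.$$
Consequently, on $\mathcal E_\theta$,
$$\sum_ib_i^2\le\frac{450}{s^2\ln^2B}\sum_jN_j\le\frac{1800N}{s^2\ln^2B}=:A.$$
By Cauchy–Schwarz,
$$\mathbb Q(\mathcal E_\theta)^2\le\mathbb E_{\mathbb Q}[\mathcal L\mathbf 1_{\mathcal E_\theta}]\;\mathbb E_{\mathbb Q}[\mathcal L^{-1}\mathbf 1_{\mathcal E_\theta}]\le e^A\,\mathbb P_\theta(\mathcal E_\theta).$$
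Combining this with (14) and the bound on $|\mathcal V|$ yields
$$\ln\frac1\delta\le\frac{1800N}{s^2\ln^2B}+8B\ln(MN+1)+\ln4.\tag{15}$$

### Step 5: Rescaling

Choose
$$s=\frac\sigma{2C_0\epsilon},\qquad h=\frac\sigma{\tilde L},\qquad B=\lceil\epsilon^{-1/2}\rceil.$$
Replace $f(x,\omega)$ by $2\epsilon h\,f(x/h,\omega)$ and the starting point by $hx_1$. Accuracy $1/2$ becomes accuracy $\epsilon$.

By (12), Assumptions 2 and 4 hold, and Assumption 3 follows because $L\ge\tilde L$. The initial gap is at most $120\epsilon B\sigma/\tilde L$. For small $\epsilon$, this is at most $\Delta$, and also $s\ge1$ and $B\ge2$. So (15) applies to every algorithm in the theorem.

Write $\ell=\ln(1/\delta)$. In each case below, the required smallness of $\epsilon$ does not depend on $\delta$.

- If $\ell\le\epsilon^{-3/4}$, the second term of (7) is at most the first, and Fact 1 suffices.
- If $\ell>\epsilon^{-3/4}$ and $N\ge\ell^4$, then $N\ge\epsilon^{-9/4}\ell$. This exceeds the second term of (7).
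- If $\ell>\epsilon^{-3/4}$ and $N<\ell^4$, then $B\le2\ell^{2/3}$ and $MN\le C\ell^8$. The last two terms of (15) are $\mathcal O(\ell^{2/3}\ln\ell)$, so their sum is at most $\ell/2$. Hence
$$N\ge\frac{s^2\ell\ln^2B}{3600}\ge c\,\frac{\sigma^2}{\epsilon^2}\ln^2\frac1\epsilon\,\ln\frac1\delta.$$

The maximum of two lower bounds is at least half their sum. Together with Fact 1, this proves (7). ∎

## E Proof of Corollary 1

For fixed problem constants and small $\epsilon$, we have $\ln K\asymp\ln(1/\epsilon)$. The two terms involving $L$ in Theorem 1(b) are then dominated by the other terms, uniformly in $\delta$. Theorems 1 and 2 give (i), and solving for $\delta$ gives (ii).

For (iii), the condition $\ln(1/\delta)\le K/\ln^2K$ makes the cost $\mathcal O(\Delta\tilde L\sigma/\epsilon^3)$. By (2) and Assumption 4, every iterate satisfies the deterministic bound
$$\|G(x_t)\|\le\sqrt{2L\Delta}+\tilde L\gamma T=\sqrt{2L\Delta}+\frac{50\tilde L\Delta}\epsilon.$$
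The output is an iterate and $\delta\le\epsilon^5$. Therefore
$$\mathbb E\|G(\hat x)\|^2\le0.81\epsilon^2+\epsilon^5\Big(\sqrt{2L\Delta}+\frac{50\tilde L\Delta}\epsilon\Big)^2\le\epsilon^2$$
for sufficiently small $\epsilon$. ∎
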